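# Learning the Most Probable Sentence a Few Tokens at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-ended text generation needs only the most probable sentence. Shao, Ma, Zhang and Feng showed that a convex function of the sentence probability has this sentence as its optimum, but that the resulting loss has vanishing gradients. This leaves open whether the sentence can be learned efficiently without a model of the rest of the distribution. We show that it can. Suppose that the most probable sentence has probability at least $\delta$, leads all others by a margin, and is generated by some model in a given autoregressive class. We prove that learning it from one reference per input reduces to convex learning on $\lceil\log_2(1/\delta)\rceil+1$ tokens at a time. For fixed $\delta$ and margin, the overhead is polynomial in the sentence length and the inverse error. This gives polynomial-time algorithms for table-based models. The number of tokens is optimal up to an additive constant. We also determine how misspecification is amplified. With $r$ tokens, the logarithm of the best amplification factor for autoregressive models is about $1/(\delta r^2)$, while for non-autoregressive models the factor is only quasi-polynomial.

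## 1 Introduction

A translation corpus usually contains one reference for each source sentence, drawn from many acceptable ones. The distribution of these references can be far more complicated than the rule that produces its most probable sentence, which we call the *mode*. A model may therefore be able to generate the mode while being unable to fit the distribution. Non-autoregressive models [2] are the standard example.

Shao et al. [1] proposed to exploit this difference. They showed that when the logarithm in maximum likelihood estimation (MLE) is replaced by an increasing convex function, the optimal distribution is concentrated on the mode. They also identified the obstacle. The gradient of such a loss is proportional to the probability of the entire reference, which is exponentially small in its length at initialization. They therefore trained with a relaxed loss, whose optimum is sharper than the data but is no longer concentrated on the mode.

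The question behind their proposal remains: *if a model class can represent the mode, and nothing else about the data, can the mode be learned efficiently?* For non-autoregressive models and a mode of probability above $1/2$, it suffices to learn the majority token at each position. Below $1/2$, the mode can lose the vote at every position. To our knowledge, no algorithm with polynomial dependence on the length and the model size was known in this range, even for lookup tables.

In this paper, we answer the question for every fixed mode probability $\delta$ and margin. We reduce the sentence-level problem to the linear loss of [1] on about $\log_2(1/\delta)$ tokens. Thus the number of tokens that must be trained jointly is governed by the min-entropy of the references and does not grow with their length. The reduction applies to every autoregressive architecture. If the class misses the mode on some inputs, that error is multiplied by a factor independent of the length.

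We prove lower bounds on the number of tokens, the running time and the amplification factor. The last of these shows that non-autoregressive models can have an exponential advantage in learning the mode.

## 2 Preliminaries

### 2.1 Text Generation Models

Sentences belong to $\mathcal V^T$, where the vocabulary $\mathcal V$ has size $V\ge2$. Shorter sentences are padded. Training pairs $(c,x)$ of a context and a reference are drawn independently from $p_{\rm data}$. A context need never appear twice.

A *state* is a context together with a prefix. An autoregressive (AR) model gives a token distribution $q(\cdot\mid s)$ at every state $s$, and
$$q(x\mid c)=\prod_{t=1}^Tq(x_t\mid c,x_{<t}).$$
The model is non-autoregressive (NAR) if it depends on the prefix only through its length. Throughout, $\mathcal Q$ is an arbitrary class of AR models unless stated otherwise.

### 2.2 Convex Learning

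The losses of [1] are
$$\mathcal L_f(q)=-\mathbb E_{(c,x)\sim p_{\rm data}}\,f\big(q(x\mid c)\big).$$
The choice $f=\log$ is MLE. For increasing convex $f$, the unrestricted optimum puts all its mass on the mode $x^*(c)$ [1, Theorem 2]. The simplest such choice is $f(u)=u$. At the uniform model this objective has size $V^{-T}$. On $r$ tokens it has size $V^{-r}$.

## 3 Approach

We first specify the goal and the training primitive. We then state the main theorem and its lower bound, and apply the theorem to concrete models.

### 3.1 General Learning Framework

Fix $0<\gamma\le\delta\le1$.

**Definition 1 (Mode Error).** A context $c$ is *decisive* if
$$p_{\rm data}(x^*\mid c)\ge\delta\quad\text{and}\quad p_{\rm data}(x^*\mid c)\ge p_{\rm data}(x\mid c)+\gamma\ \text{ for all }x\ne x^*.$$
The *mode error* of a generator with random output $y$ is
$$\operatorname{err}=1-\Pr[c\text{ is decisive and }y=x^*(c)].$$
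We write $\mathrm{OPT}=\inf_{q\in\mathcal Q}\operatorname{err}(q)$, and call the mode *realizable* if $\mathrm{OPT}=0$.

Apart from the margin, the mass outside the mode is unrestricted. It may depend on the context in an adversarial or unlearnable way.

**Definition 2 ($r$-Token Learner).** An *$r$-token task* is a randomized map that turns a pair $(c,x)$ into states $\mathbf s=(s_1,\dots,s_r)$ with context $c$ and target tokens $\mathbf v\in\mathcal V^r$. An *$r$-token learner* for $\mathcal Q$ receives examples of a task and parameters $\alpha,\beta>0$. With probability at least $1-\beta$, it returns a possibly randomized predictor $F$ such that
$$\Pr[F(\mathbf s)=\mathbf v]\ \ge\ \sup_{q\in\mathcal Q}\mathbb E\prod_{i=1}^rq(v_i\mid s_i)-\alpha. \tag{1}$$

Minimizing the linear loss of [1] over $\mathcal Q$ on $r$ tokens gives such a learner. We also allow $F$ to lie outside the class.

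A *reduction* draws training pairs and has access to $\mathcal Q$ only through such a learner. It must work for any answers satisfying (1), and its output need not belong to $\mathcal Q$. It has *overhead* $N$ if both of the following hold:

- It makes at most $N$ calls, each with $\alpha,\beta\ge1/N$.
- It spends at most $N$ steps on its own training computations, on each example prepared for the learner, and on each prediction.

Drawing a pair, an elementary real operation, and evaluating a returned predictor each count as one step. The overhead may not depend on the set of contexts.

### 3.2 Learning the Mode

Proofs of all results are in Appendix A.

**Theorem 1.** *Let*
$$r=\lceil\log_2(1/\delta)\rceil+1,\qquad K=(1+1/\gamma)^{1+1/\delta}.$$
*There is a reduction to $r$-token learning with overhead $\operatorname{poly}(T,V^r,K,1/\varepsilon)$ that, for every class $\mathcal Q$ and every data distribution, returns with probability at least $0.99$ a generator satisfying*
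$$\operatorname{err}\le K\cdot\mathrm{OPT}+\varepsilon. \tag{2}$$

In particular, a realizable mode is learned to any accuracy, and $r$ depends on neither $T$ nor $\varepsilon$.

The algorithm maintains a forecast $p$ of the reference and decodes it by beam search. Call a step a *deviation* if it departs from the token that the forecast prefers. Each deviation after the first at least halves the forecast probability. A prefix of probability about $\delta$ therefore has only about $\log_2(1/\delta)$ deviations, and we train on these tokens alone.

A model can agree with the deviations of a prefix without generating that prefix. The key observation is that such false matches occur in only one direction of a suitable order. We can therefore weight the prefixes so that a true match outweighs all false ones. Whenever the decoded sentences violate (2), the learner finds an update that increases the likelihood of the forecast. This can happen only polynomially many times. The final forecast need not be close to the data distribution.

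The next theorem shows that the logarithm cannot be improved. A *statistical query* of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of $(c,x)$ to within $\tau$ [3]. This covers training with any loss and architecture from bounded gradients known to that precision.

**Theorem 2.** *Let $k\ge2$, $\delta=2^{-k}$, $\gamma=\delta/(k+2)$, $T=k+1$ and $V=2$.*

1. *Every reduction to $(k-1)$-token learning has expected mode error at least $1/2$ on some NAR instance with a realizable mode.*
2. *Let $\mathcal Q$ consist of the NAR models in which each position copies one of its own $D\ge16$ context bits. Suppose that an algorithm makes $m$ statistical queries of tolerance $\tau$ and has expected mode error at most $1/4$ whenever the mode is realizable. Then $m/\tau^2\ge D^k/8$.*

For $\delta=2^{-k}$ and this margin, the least sufficient number of tokens is therefore $k$ or $k+1$.

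### 3.3 Practical Applications

A *rule-table class* is given by a map from states to $M$ keys and by $D$ rules, each mapping states to tokens. A model assigns one rule to each key, so there are $D^M$ models. Deterministic $n$-gram models, word-for-word dictionaries and copying with an unknown alignment all have this form. Evaluating a key or a rule counts as one step.

**Corollary 1.** *For rule-table classes, the guarantee of Theorem 1 is achieved without an oracle in time*
$$D^{\,r}\cdot\operatorname{poly}\big(T,(MV)^r,\log D,K,1/\varepsilon\big).$$

For the class in Theorem 2, with $k$ and $\varepsilon$ fixed, this is $D^{k+1}\operatorname{polylog}D$. The lower bound has exponent $k$.

The generator of Theorem 1 can also serve as a teacher for sequence-level distillation [4]. The student then solves the original optimization problem of [1].

**Corollary 2.** *Suppose that the mode is realizable and that we also have a one-token learner whose outputs belong to $\mathcal Q$. With overhead of the form in Theorem 1 and probability at least $0.98$, we obtain $\hat q\in\mathcal Q$ with $\operatorname{err}(\hat q)\le\varepsilon$. Simultaneously for all differentiable increasing convex $f$ with $f(0)=0$ and $f(1)=1$,*
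$$\mathcal L_f(\hat q)\le\inf_q\mathcal L_f(q)+f'(1)\,\varepsilon,$$
*where the infimum is over all conditional distributions.*

## 4 Effects of Misspecification

The factor $K$ in Theorem 1 is independent of the length but exponential in $1/\delta$. Whether this is necessary depends on the architecture.

### 4.1 Effects on Autoregressive Models

Training on more tokens reduces the factor, and we determine the rate up to logarithms.

**Theorem 3.**

1. *For every integer $k\ge2$, Theorem 1 also holds with*
$$r=O\big(\sqrt k\,\log(2/\gamma)\big),\qquad K=(2/\gamma)^{O(1+1/(k\delta))}.$$
2. *Let $r\ge1$, $L\ge4$, $T=384(r+1)^2L$, $V=2$, $\delta=1/(2T)$ and $\gamma=\delta^2$. Every reduction to $r$-token learning has expected mode error at least $0.9$ on some instance with $\mathrm{OPT}\le2^{1-L}$.*

In the second part, $L=\Theta(1/(\delta r^2))$. For these parameters and $r$ at least a sufficiently large multiple of $\log(1/\delta)$, the best factor in (2) thus satisfies
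$$\Omega\Big(\frac1{\delta r^2}\Big)\ \le\ \ln K\ \le\ O\Big(\frac{\log^3(1/\delta)}{\delta r^2}\Big).$$

### 4.2 Effects on Non-autoregressive Models

The preceding lower bound uses the decisions of an AR model at prefixes that it never generates. A deterministic NAR model has no such freedom, since its output determines all its decisions.

**Theorem 4.** *If $\mathcal Q$ consists of NAR models, Theorem 1 holds with the same $r=\lceil\log_2(1/\delta)\rceil+1$ and with*
$$K=\frac1\gamma\Big(\frac{2T\log_2V}{\delta}\Big)^{O(r)}.$$

When $T$ and $1/\gamma$ are polynomial in $1/\delta$ and $V=2$, this factor is $\exp(O(\log^2(1/\delta)))$. With the same number of tokens, AR classes can require $\exp(\Omega(\delta^{-1}/\log^2(1/\delta)))$. Theorem 4 also gives a quasi-polynomial algorithm for NAR rule tables when the mode probability and the margin are only inverse polynomial.

## 5 Related Work

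**Learning the Mode.** The goal and the linear loss come from Shao et al. [1], whose theory concerns unrestricted optima. Recovery of a joint mode of probability above $1/2$ from its coordinates is known in multi-label learning [5] and in the theory of surrogate losses [6]. Our margin condition is a sentence-level form of Massart noise [7]. Joshi et al. [8] reduce noiseless sequence learning, the case $\delta=1$, to a token-level problem.

**Misspecified Sequence Models.** Rohatgi et al. [9] and Jiang et al. [10] study error amplification relative to the best approximation of the whole distribution. Such bounds do not identify the mode in our setting, where every model in the class may be at constant Hellinger distance from the data.

**Proof Techniques.** Lemma 1 is the standard boosting argument behind multicalibration [11, 12], applied to language models in [13]. Deriving prediction guarantees from indistinguishability follows [14]. Recording only the deviations of a path is related to Blum's conversion of decision trees into decision lists [15]. Theorem 3 adapts the block decomposition of [16] and the constructions of [17, 18, 19]. Low-degree interpolation on VC classes is classical [20], and [21] gives a quantitative version for sparse sets. Our bound uses an edge-density argument in the manner of [22, 23]. The statistical query proof is the usual Fourier argument [24].

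## 6 Conclusion

A realizable mode of constant probability and margin can be learned with polynomial overhead by convex learning on a constant number of tokens. The number required is the min-entropy bound $\log_2(1/\delta)$, up to an additive constant. The algorithms are unconditional for rule tables. For neural networks they assume that the $r$-token problem can be solved, and we make no empirical claim.

## A Proofs

### A.1 Auxiliary Lemmas

A *policy* $h$ assigns a token, called its *decision*, to every proper prefix. Its output is denoted by $Y(h)$.

In the upper bounds, fix any $q\in\mathcal Q$. Given $c$, draw each decision $h(s)\sim q(\cdot\mid s)$, independently of the others, of $x$ and of the algorithm. Then $Y=Y(h)$ has law $q(\cdot\mid c)$. Define
$$\mathcal G=\{c\text{ is decisive and }Y=x^*(c)\},\qquad \zeta=\operatorname{err}(q)=1-\Pr[\mathcal G].$$

Let an input $I$ consist of $c$ and auxiliary randomness that is independent of $x$ given $c$. Let $\ell=\ell(I,x)$ be a label in a set determined by $I$, of size at most $e^H$. A *forecast* is a randomized map from $I$ to a distribution $p$ on that set.

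A *test* is a randomized rule that uses $(I,p)$ to produce $r$ states $\mathbf s$, a table $A:\mathcal V^r\to[-1,1]$ and a $[-1,1]$-valued function $\xi$ on labels. The *advantage* of $q$ is
$$\mathbb E\big[A(\mathbf z)\,(\xi(\ell)-\mathbb E_p\xi)\big],\qquad z_i\sim q(\cdot\mid s_i)\text{ independently}.$$
Any $[-1,1]$-valued function of at most $r$ specified decisions of $h$ can serve as $A$: list the distinct states involved and pad with states that the table ignores.

**Lemma 1.** *For any test and $\eta\in(0,1)$, we can find with high probability a forecast for which every $q\in\mathcal Q$ has advantage at most $\eta$. This takes $O(1+H/\eta^2)$ calls to an $r$-token learner with $\alpha=\eta/(16V^r)$.*

*Proof.* Start with the uniform forecast. In each round, form a task as follows. Run the current forecast and the test, put $\rho=\xi(\ell)-\mathbb E_p\xi$, and draw $\mathbf v$ with probability
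$$V^{-r}\Big(1+\tfrac14\rho\,(A(\mathbf v)-\bar A)\Big),$$
where $\bar A$ is the average entry of $A$. This is a distribution because $|\rho|\le2$ and $|A-\bar A|\le2$.

A predictor $F$ has accuracy
$$V^{-r}\Big(1+\tfrac14\mathbb E[\rho A(F(\mathbf s))]-\tfrac14\mathbb E[\rho\bar A]\Big).$$
By (1), the advantage $\mathbb E[\rho A(F(\mathbf s))]$ of the returned predictor is at least that of every $q$, minus $\eta/4$. Estimate it to within $\eta/4$ on fresh samples. If the estimate is at most $\eta/2$, stop. Every $q$ then has advantage at most $\eta$.

Otherwise $F$ has advantage at least $\eta/4$. Append the following step to the forecast: run the test and replace $p$ by
$$p'\propto p\cdot\exp\big(\tfrac\eta4A(F(\mathbf s))\,\xi\big).$$
Hoeffding's lemma gives $\ln\mathbb E_pe^{tu}\le t\,\mathbb E_pu+t^2/2$ for $|u|\le1$. Hence $\mathbb E[-\ln p(\ell)]$ decreases by at least $\eta^2/16-\eta^2/32=\eta^2/32$. This quantity is nonnegative and initially at most $H$, which bounds the number of rounds. A union bound controls failures of the learner and of the estimates. ∎

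**Lemma 2.** *Let $a_j\ge0$ and $g_j>0$ for $j\le J$. Put*
$$W_j=\prod_{i\ge j}(1+a_i/g_i),\qquad w_j=W_{j+1}/g_j.$$
*If $Z_j\ge-a_j$ for all $j$, then $\sum_jw_jZ_j\ge1-W_1$. If in addition some $j$ has $Z_j\ge g_j$ and $Z_i=0$ for all $i<j$, then the sum is at least $1$.*

*Proof.* We have $w_ia_i=W_i-W_{i+1}$, so $\sum_{i>j}w_ia_i=W_{j+1}-1$. Both claims follow, the second because $w_jg_j=W_{j+1}$. ∎

**Lemma 3.** *Let $(h,x)$ be a random policy and sentence such that $x$ is independent of every set of $r$ decisions of $h$. Take $N$ equally likely contexts with independent copies $h_c$ of $h$. Draw the references at $c$ from the law of $x$ given $h=h_c$, and let $\mathcal Q$ contain only the model $c\mapsto h_c$.*

*For every reduction there are valid learner answers under which its output equals $Y(h_c)$ with probability at most $\max_y\Pr[Y(h)=y]+o(1)$ as $N\to\infty$. The probability includes the choice of the instance.*

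*Proof.* Let $F_0$ draw a fresh copy of $h$ and return its decisions. Consider the run in which every call is answered by $F_0$. Condition on the reduction's coins, its own sample, and the policies at the boundedly many contexts in that sample. This fixes all tasks and the final generator. The other policies remain independent copies of $h$.

For a fixed task and an unseen context, the accuracy of $h_c$ minus that of $F_0$ is a bounded function of $h_c$. It has mean zero, because conditioning on $x$ and the task's coins leaves the law of the $r$ requested decisions unchanged. By Chebyshev's inequality over the contexts, $F_0$ satisfies (1) for all the tasks with probability $1-o(1)$. In the remaining event, answer with the model itself.

In the run considered, the output at an unseen context is independent of $h_c$. This gives the bound. ∎

### A.2 Proof of Theorem 1

We apply Lemma 1 with $\ell=x$ and $H=T\ln V$. Prefixes are identified with the sets of sentences that extend them.

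**Cells and decoding.** Put $\lambda=\delta/(1+\delta)$. Call a prefix *heavy* if its mass under $p$ exceeds $\lambda$, and *light* otherwise. The *cells* are the heavy complete sentences and the light prefixes whose parents are heavy. They partition $\mathcal V^T$, and there are at most $J_0=\lceil TV/\lambda\rceil$ of them.

If a heavy sentence exists, the output $\hat y$ is a most probable one. Otherwise $\hat y$ is arbitrary.

The *default token* at a prefix is a most probable next token under $p$, with one exception: if $\hat y$ is heavy, the defaults along $\hat y$ follow $\hat y$. A step that takes a non-default token is a *deviation*.

Every cell has at most $r$ deviations. To see this, suppose first that $\hat y$ is heavy. The first deviation leaves mass less than $1-\lambda$, and each later one at least halves the mass. After $r$ deviations the mass is at most
$$(1-\lambda)2^{1-r}\le(1-\lambda)\delta=\lambda.$$
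If no sentence is heavy, the mass after $r$ deviations is at most $2^{-r}\le\lambda$. In both cases the parent of a cell, being heavy, has at most $r-1$ deviations.

**The order.** Order the cells lexicographically, with the default token last at every prefix. For a cell $b$, let $A_b(h)$ indicate that $h$ agrees with $b$ at all deviations of $b$. Then
$$Y\in b\ \Longrightarrow\ A_b(h)=1\ \Longrightarrow\ Y\text{ lies in }b\text{ or in an earlier cell}. \tag{3}$$
For the second implication, suppose that $Y\notin b$ and consider the first step at which they differ. Since $A_b(h)=1$, this step is not a deviation of $b$. So $b$ takes the default token and $Y$ does not.

If $\hat y$ is heavy, it is the last cell, and we remove it from the list. Denote the listed cells, in order, by $b_1,\dots,b_J$, and write $A_j=A_{b_j}$.

**The test.** Define the following quantities.

| Cell $b_j$ | $\xi_j(x)$ | $a_j$ | $g_j$ |
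|---|---|---|---|
| light | $\mathbf 1[x\in b_j]$ | $p(b_j)$ | $\delta-p(b_j)$ |
| heavy | $\mathbf 1[x=b_j]-\mathbf 1[x=\hat y]$ | $1$ | $\gamma$ |

Let $\rho_j=\mathbb E_{p_{\rm data}(\cdot\mid c)}\xi_j-\mathbb E_p\xi_j$. We always have $\rho_j\ge-a_j$. If $c$ is decisive and $x^*\in b_j$, then $\rho_j\ge g_j$. For heavy cells, both statements use $p(b_j)\le p(\hat y)$.

Moreover,
$$1+a_j/g_j\le(1+1/\gamma)^{p(b_j)/\lambda}. \tag{4}$$
This is immediate for heavy cells. For light cells, the function $u\mapsto\ln\frac\delta{\delta-u}$ is convex on $[0,\lambda]$, vanishes at $0$, and equals $\ln(1+1/\delta)\le\ln(1+1/\gamma)$ at $\lambda$.

The cells are disjoint, so (4) gives $W_1\le K$ in Lemma 2. Since $g_j\ge\gamma^2/2$, the weights satisfy $w_j\le2K/\gamma^2$.

Put $Z=\sum_jw_jA_j(h)\rho_j$. By Lemma 2 and (3):

- $Z\ge1-K$ always.
- $Z\ge1$ if $\mathcal G$ holds and $Y$ lies in a listed cell.
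- $Z=0$ if $Y$ is the removed sentence $\hat y$.

It follows that
$$\mathbb EZ\ge\Pr[\mathcal G,\ \hat y\ne x^*]-(K-1)\zeta,$$
and hence
$$\operatorname{err}(\hat y)\le\zeta+\Pr[\mathcal G,\ \hat y\ne x^*]\le K\zeta+\mathbb EZ. \tag{5}$$

The test draws $j$ uniformly from $\{1,\dots,J_0\}$. It uses $A_j$ and $\xi=\gamma^2w_j\xi_j/(2K)$ if $j\le J$, and $\xi=0$ otherwise. The advantage of $q$ is $\gamma^2\,\mathbb EZ/(2KJ_0)$. Lemma 1 with $\eta=\varepsilon\gamma^2/(2KJ_0)$ makes $\mathbb EZ\le\varepsilon$ for all $q$ simultaneously. Taking the infimum in (5) proves (2).

**Overhead.** After $m$ updates, $\ln p$ is a constant plus a linear combination of at most $2m$ prefix indicators. Store these prefixes in a trie. The distribution is uniform within each subtree that leaves the trie, so a bottom-up sum computes any prefix probability in time $\operatorname{poly}(m,T,V)$. Beam search of width $\lceil1/\lambda\rceil$ finds all heavy prefixes. The forecast, the test and $\hat y$ are therefore computable within the stated overhead. ∎

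### A.3 Proof of Theorem 2

Use tokens $\pm1$. Let $e\in\{\pm1\}^T$ have law
$$\mu(e)=2^{-T}\Big(1+\frac1{T+1}\sum_{|S|\ge T-1}\prod_{t\in S}e_t\Big).$$
If $e$ has $w$ negative entries, the sum equals $(-1)^w(T+1-2w)$. This is $T+1$ at $w=0$ and has absolute value at most $T-1$ elsewhere. Thus $\mu$ is a distribution whose mode is the all-ones vector, with probability $\delta$ and margin at least $\gamma$. Any $T-2=k-1$ of its coordinates are jointly uniform.

**Part 1.** Let $h$ be the NAR policy whose output is a uniform sentence $Y$, and let $x_t=Y_te_t$ with $e$ independent of $Y$. Given $Y$, the mode of $x$ is $Y$. Given $x$, any $k-1$ coordinates of $Y$ are uniform. By Lemma 3, a reduction outputs the mode with probability at most $2^{-T}+o(1)$.

**Part 2.** Let $c$ be uniform on $\{\pm1\}^{T\times D}$. Choose secret indices $j_1,\dots,j_T$ uniformly and independently, and set $x_t=c_{t,j_t}e_t$.

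The expectation of a query differs from its expectation under the uniform law on $(c,x)$ by an average of Fourier coefficients. These belong to the characters $\prod_{t\in S}x_tc_{t,j_t}$ with $|S|\ge k$. By Parseval's identity, at most $\tau^{-2}$ coefficients of the query exceed $\tau$ in absolute value. Each character is consistent with at most a $D^{-k}$ fraction of the secrets.

Answering every query with its uniform expectation is therefore valid, except with probability at most $m/(\tau^2D^k)$. Under these answers, the generator is independent of the secret. Its first token equals $c_{1,j_1}$ with probability at most
$$\frac12+\frac12\,\mathbb E\Big|\frac1D\sum_jc_{1,j}\Big|\le\frac12+\frac1{2\sqrt D}\le\frac58.$$
The expected mode error is at least $3/8-m/(\tau^2D^k)$, which proves the claim. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Consider predictors that assign an $r$-tuple of rules to each $r$-tuple of keys. They include the predictors induced by $\mathcal Q$, and there are at most $D^{rM^r}$ of them. Maximizing empirical accuracy on $O((rM^r\ln D+\ln(2/\beta))/\alpha^2)$ examples therefore satisfies (1). The maximization separates over the tuples of keys, with $D^r$ choices for each. Substitute this learner into Theorem 1. ∎

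**Corollary 2.** Put $\varepsilon'=\varepsilon/(3T+1)$ and obtain a teacher $\hat y$ with mode error at most $\varepsilon'$. Form the one-token task with state $(c,\hat y_{<t})$ and target $\hat y_t$, where $t$ is uniform.

A model with mode error at most $\varepsilon'$ has accuracy at least $\mathbb Eq(\hat y\mid c)\ge1-2\varepsilon'$ on this task. With $\alpha=\varepsilon'$ and $\beta=0.01$, the learner returns $\hat q$ with accuracy at least $1-3\varepsilon'$. Summing over positions gives $\mathbb E\hat q(\hat y\mid c)\ge1-3T\varepsilon'$. Hence $\operatorname{err}(\hat q)\le\varepsilon$.

Convexity gives $1-f'(1)(1-u)\le f(u)\le u$. By the upper bound, every model satisfies $-\mathcal L_f\le\mathbb E\,p_{\rm data}(x^*\mid c)$. By the lower bound and $f\ge0$, the model $\hat q$ comes within $f'(1)\varepsilon$ of this value. ∎

### A.5 Proof of Theorem 3

**Part 1.** Use the cells, defaults and order of Section A.2, now with $\lambda=\delta/4$. Each cell has at most $r_0=\lceil\log_2(1/\lambda)\rceil+1$ deviations, and (3) still holds.

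Multiply $\xi_j$ by $\lambda$ for heavy cells, and put $a_j=\min\{p(b_j),\lambda\}$. Then $\rho_j\ge-a_j$ and $\sum_ja_j\le1$. If a decisive mode lies in $b_j$, then $\rho_j\ge\delta-a_j$ for a light cell and $\rho_j\ge\lambda\gamma$ for a heavy cell.

Split the list greedily into consecutive groups in which the $a_j$ sum to at most $k\lambda$. Every group but the last has sum above $k\lambda/2$, so there are at most $1+8/(k\delta)$ groups.

The policy $h$ defines a second lexicographic order $\prec_h$: at each prefix, its decision comes first and the other tokens follow in a fixed order. Comparing two cells requires one decision, at their longest common prefix. The cell containing $Y$ is first. For $j$ in a group $B$, put
$$R_j=\frac1{k\lambda}\sum_{i\in B}a_i\,\mathbf 1[b_i\prec_hb_j]\in[0,1].$$

Let $\theta=\lambda\gamma/2$, let $C_d$ be the Chebyshev polynomial of degree $d$, and define
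$$\pi(u)=C_d\Big(\frac{k+1-2ku}{k-1}\Big)^2\Big/\,C_d\Big(\frac{k+1}{k-1}\Big)^2.$$
Then $\pi(0)=1$ and $0\le\pi\le1$ on $[0,1]$. Since $C_d(\frac{k+1}{k-1})\ge\frac12e^{2d/\sqrt k}$, some $d=O(\sqrt k\log(2/\gamma))$ gives $\pi\le\theta$ on $[1/k,1]$. The Chebyshev recurrence bounds the sum of the absolute coefficients of $\pi$ by $225^d$.

For each group define
$$Z_B=\sum_{j\in B}A_j(h)\,\pi(R_j)\,\rho_j\ \ge-1.$$
Suppose that $\mathcal G$ holds and $Y\in b_i$ with $i\in B$. All earlier groups have value zero by (3), and $R_i=0$. There are two cases.

- If $b_i$ is light, the cells of $B$ with $R_j<1/k$ form an initial segment of $\prec_h$ whose $a_j$ sum to at most $2\lambda$. Hence $Z_B\ge\delta-2\lambda-\theta\ge\theta$.
- If $b_i$ is heavy, every other cell of $B$ has $R_j\ge1/k$. Hence $Z_B\ge\lambda\gamma-\theta=\theta$.

If $Y$ is the removed sentence, all groups have value zero. Apply Lemma 2 to the groups, with loss bound $1$ and gain $\theta$. This gives (5) for $Z=\sum_Bw_BZ_B$ and $K=(1+1/\theta)^{1+8/(k\delta)}$.

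It remains to express $Z$ as a test. Choose $j$ as before. Draw $2d$ opponents independently from its group, choosing $i$ with probability $a_i/(k\lambda)$ and no opponent with the remaining probability. Let $O_l$ indicate that the $l$-th opponent exists and precedes $b_j$ under $\prec_h$. If $\pi(u)=\sum_l\pi_lu^l$, then
$$A_j\sum_l\pi_l\,O_1\cdots O_l$$
has mean $A_j\pi(R_j)$ over the opponents and reads at most $r_0+2d$ decisions. Divide it by $225^d$ to obtain the table, and use $\xi=\theta w_B\xi_j/K$. Lemma 1 finishes the proof as in Section A.2, since $225^d=V^{O(r)}$.

**Part 2.** Put $n=r+1$ and $m=384n^2$. Let $w_0=1$ and $w_l=384l^2$ for $1\le l\le n$. Let $U_w$ be the uniform law on strings $u\in\{0,1\}^m$ of weight $w$, and let $U_w^i$ be this law conditioned on $u_i=1$. Write $\equiv$ when two signed measures have the same marginals on every $r$ coordinates.

These marginals of $U_w$ and $U_w^i$ are polynomials in $w$ of degree at most $r$. We also have
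$$\prod_{1\le j\le n,\ j\ne l}\frac{j^2}{|j^2-l^2|}=\frac{2(n!)^2}{(n-l)!\,(n+l)!}\le2,\qquad\prod_{j=1}^n\frac{w_j}{w_j-1}\le2.$$
Lagrange interpolation therefore gives
$$U_0\equiv\sum_{l=0}^n\alpha_lU_{w_l},\quad|\alpha_l|\le\frac4{w_l},\qquad U_1^i\equiv\sum_{l=1}^n\beta_lU_{w_l}^i,\quad|\beta_l|\le2. \tag{6}$$

Define probability measures
$$\mu_0=\frac1{N_0}\sum_{l=0}^n\frac{U_{w_l}}{w_l},\qquad\mu_1=\frac1{N_1}\sum_{l=1}^n\frac{U_{w_l}}{w_l}.$$
Their normalizers satisfy $1\le N_0\le2$ and $N_1\le1/192$. Since $u_iU_w/w=U_w^i/m$, equation (6) yields
$$U_0\equiv\phi\,\mu_0,\quad|\phi|\le8,\qquad u_i\,\mu_0\equiv\chi_i\,\mu_1,\quad|\chi_i|\le\tfrac1{64}. \tag{7}$$
Explicitly, on strings of weight $w_l$, we take $\phi=N_0w_l\alpha_l$ and $\chi_i=u_i(1+\beta_l)N_1/N_0$.

Now form a string $u\in\{0,1\}^T$ from $L$ blocks $u^{(1)},\dots,u^{(L)}$ of length $m$. Draw $\sigma\in\{1,\dots,L\}$ with probability proportional to $2^\sigma$. Blocks before $\sigma$ are zero, block $\sigma$ has law $\mu_0$, and later blocks have law $\mu_1$, independently.

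The policy $h$ chooses $u_t$ at the prefix $0^{t-1}$ and chooses $0$ at every other prefix. Its output is the unit vector $e_{i^*}$, where $i^*$ is the first nonzero position of $u$. This position lies in block $\sigma$.

For a position $i$ in block $j\ge2$, define
$$\psi_i=u_i\,\mathbf 1[\sigma=j]-2\,\phi(u^{(j-1)})\,\chi_i(u^{(j)})\,\mathbf 1[\sigma=j-1],$$
where $\chi_i$ refers to the place of $i$ within its block. In the first block, put $\psi_i=0$. The second term has absolute value at most $1/4$. The law of $u$ multiplied by $\psi_i$ is
$$\Pr[\sigma=j]\;U_0^{\otimes(j-2)}\otimes\big(U_0\otimes u_i\mu_0-\phi\mu_0\otimes\chi_i\mu_1\big)\otimes\mu_1^{\otimes(L-j)}\equiv0, \tag{8}$$
by (7).

Put $\omega_i=1-i/(2T)$. Given $u$, let the reference be $e_i$ with probability $\delta(1+\omega_i\psi_i)$, and its bitwise complement with probability $\delta(1-\omega_i\psi_i)$. By (8), the reference is independent of any $r$ decisions of $h$.

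If $\sigma\ge2$, then $e_{i^*}$ has probability $\delta(1+\omega_{i^*})\ge3\delta/2$. For any other nonzero position $i$ of block $\sigma$, the probability of $e_i$ is smaller by at least $\delta^2$. All remaining sentences have probability at most $5\delta/4$. So $Y(h)$ is a decisive mode unless $\sigma=1$, an event of probability $1/(2^L-1)<2^{1-L}$.

Finally, every value of $Y(h)$ has probability at most $(n+1)/m<0.01$. Apply Lemma 3. With probability $1-o(1)$, the random instance has $\mathrm{OPT}\le2^{1-L}$. The expected mode error, averaged over instances, is at least $1-0.01-1/15-o(1)>0.92$. Some instance therefore has both required properties. ∎

### A.6 Proof of Theorem 4

We use two published facts about a set $C\subseteq\{0,1\}^n$ of VC dimension at most $d$. It has at most $\sum_{i\le d}\binom ni$ elements [25], and it spans at most $d|C|$ edges of the cube [22].

**Lemma 4.** *Let $n\ge2r$, let $C\subseteq\{0,1\}^n$ have VC dimension less than $r$, and put $\Lambda=n^{2r}(2r4^r)^r$. Every $\varphi:C\to[-1,1]$ can be written on $C$ as*
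$$\varphi(y)=\Lambda\,\mathbb E_S\,\varphi_S(y_S),\qquad|\varphi_S|\le1,$$
*where $S$ is a uniform set of $r$ coordinates.*

*Proof.* Let $\psi$ be a signed measure on $C$, with marginals $\psi_U$. For $|U|=k>r$, sum over the edges $yy'$ of $\{0,1\}^U$ to get
$$\sum_{t\in U}\|\psi_{U\setminus\{t\}}\|_1\ \ge\ \sum_{yy'}\big||\psi_U(y)|-|\psi_U(y')|\big|. \tag{9}$$
The right side equals
$$k\|\psi_U\|_1-2\sum_{yy'}\min\{|\psi_U(y)|,|\psi_U(y')|\}.$$
Apply the edge bound to each level set $\{|\psi_U|>a\}$ and integrate over $a>0$. The sum of minima is at most $r\|\psi_U\|_1$, so the right side of (9) is at least $(k-2r)\|\psi_U\|_1$.

Also, $\psi_U$ vanishes at some vertex, because $C$ does not shatter $U$. A path from this vertex to a maximizer of $|\psi_U|$ shows that the right side of (9) is at least $2^{-k}\|\psi_U\|_1$.

Let $E_k$ be the average of $\|\psi_U\|_1$ over sets of size $k$. The first bound gives
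$$E_{2r}\ge E_n\prod_{k=2r+1}^n\frac{k-2r}k=E_n\Big/\binom n{2r}.$$
The second gives $E_r\ge E_{2r}/(2r4^r)^r$. Therefore $\|\psi\|_1\le\Lambda E_r$.

The representable functions form a compact convex set with support function $\psi\mapsto\Lambda E_r$. By separation, this set contains $[-1,1]^C$. ∎

**Candidates.** Encode each token in binary. After padding with constant bits if necessary, sentences have $n=\max\{2r,T\lceil\log_2V\rceil\}$ bits. Since $q$ is NAR, we may draw one decision for each position and use it at all prefixes of that length. Any $[-1,1]$-valued function of $r$ bits of $Y$ is then a valid table, using one state for each position involved.

For each set $S$ of $r$ bit positions, apply Lemma 1 with label $x_S$. Let $u_S$ be a least likely pattern under the forecast. Its forecast probability is at most $2^{-r}\le\delta/2$. Use the test
$$A=\mathbf 1[Y_S=u_S],\qquad\xi=\mathbf 1[\,\cdot=u_S].$$
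Its advantage is at least $\frac\delta2\Pr[\mathcal G,\,Y_S=u_S]-\frac\delta2\zeta$. Hence
$$\Pr[\mathcal G,\,Y_S=u_S]\le\zeta+2\eta/\delta.$$

Define the candidate set
$$C=\{y\in\{0,1\}^n:\ y_S\ne u_S\text{ for every }S\}.$$
It has VC dimension less than $r$, so $|C|\le n^r$. We can enumerate it one bit at a time, since the prefixes satisfying all constraints contained in them obey the same size bound.

Put $\mathcal G'=\mathcal G\cap\{Y\in C\}$. A union bound gives
$$\zeta':=1-\Pr[\mathcal G']\le(n^r+1)(\zeta+2\eta/\delta). \tag{10}$$

**Selection.** Apply Lemma 1 once more, including $C$ in the input. The label is $x$ if $x\in C$ and an extra symbol otherwise. Output a member $\hat y$ of $C$ with the largest forecast probability. If $C$ is empty or $\hat y$ encodes no sentence, output any sentence.

For each $y\in C$, use linear programming to find the representation of $\mathbf 1[\,\cdot=y]$ in Lemma 4. It defines a function $I_y$ on the whole cube with $|I_y|\le\Lambda$. Let $\xi_y=\mathbf 1[\,\cdot=y]-\mathbf 1[\,\cdot=\hat y]$, and let $\rho_y$ be its mean under the data at $c$ minus its forecast mean. Put
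$$Z=\sum_{y\in C}I_y(Y)\,\rho_y.$$
On $\mathcal G'$, we have $Z=\rho_{x^*}\ge\gamma\,\mathbf 1[\hat y\ne x^*]$. In every case, $Z\ge-2n^r\Lambda$.

The test chooses one of $n^r$ slots uniformly, with one slot for each $y\in C$ and the zero test in unused slots. It then chooses $S$ uniformly and uses $\xi_y$ together with the table $\varphi_S$ from the representation of $I_y$. Its advantage is $\mathbb EZ/(n^r\Lambda)$, which Lemma 1 makes at most $\eta$. Therefore
$$\operatorname{err}(\hat y)\le\zeta'+\frac{n^r\Lambda}\gamma\,(2\zeta'+\eta).$$

Substitute (10). Since $2^r\le4/\delta$, the right side is at most $K(\zeta+\eta)$ for some $K=\gamma^{-1}(2T\log_2V/\delta)^{O(r)}$. Take $\eta=\varepsilon/K$ and the infimum over $q$. The forecasts, the enumeration and the linear programs all fit within overhead $\operatorname{poly}(T,V^r,K,1/\varepsilon)$. ∎
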